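\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Capacity Region of the Two-user Gaussian Interference Channel to Within $O(1/\mathrm{SNR})$ for Cross Power Gains in $[1/2,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity region of the two-user Gaussian interference channel when both cross power gains lie in $[1/2,1)$. We consider a two-slot Han-Kobayashi scheme in which only one user sends a private signal in each slot. Above an explicit power threshold, this scheme achieves the entire capacity region to within a gap of order $1/\min(P_1,P_2)$. The gains and powers may be unequal and the phases are arbitrary. For the symmetric channel with gain in this range, the gap is below $0.012$ bit per user at $30$ dB, asymmetric power splitting attains the high SNR offset of the sum capacity, and the limiting boundary near the corner points has an explicit form. The converse rests on an inequality, valid at every block length, which says that the two users must divide the signal space between their private messages.
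\end{abstract}

\section{Introduction}

The capacity region of the two-user Gaussian interference channel is known when interference is strong \cite{HK,Sato}. When it is weak, the sum capacity is known in the noisy interference regime \cite{SKC,MK,AV}, recently enlarged in \cite{TJ}, and the corner points were settled in \cite{PW}. For the region as a whole, the benchmark is the result of Etkin, Tse and Wang \cite{ETW}: Han-Kobayashi (HK) coding \cite{HK} with Gaussian inputs is within one bit per user of capacity. For fixed gains, that guarantee does not improve as the SNR grows.

Mehanna, Marcos and Jindal \cite{MMJ} looked inside this gap by optimizing the HK sum rate of the symmetric channel with cross power gain $a$. They found that it can pay to break the symmetry and let one user send only a common message. This gives the high SNR offset $\log((1+a)/\sqrt a)$, which beats symmetric splitting for $a>0.087$. Related schemes appear in \cite{Sason,CN}. These are achievability results, and they leave open whether asymmetric splitting is a feature of the channel or only of Gaussian HK codes. Nam \cite{Nam} bounded the sum capacity of the real symmetric channel to within about $0.1$ bit at high SNR, and showed that the offset above is optimal at $a=1/4$ and $a=1/2$. On the other hand, Wydaeghe \cite{Wyd} found a channel with both gains equal to $1/2$, and large unequal powers, on which non-Gaussian inputs beat every Gaussian HK scheme.

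In this paper we show that, when both cross power gains lie in $[1/2,1)$, asymmetric splitting achieves every point of the capacity region up to an explicit gap that decays as the inverse of the smaller power. To our knowledge, this is the first vanishing gap for the whole region of a two-sided channel with fixed weak gains. The example of \cite{Wyd} is covered by the real version of our result, so the gap cannot be replaced by zero there. For the symmetric channel we then obtain the high SNR boundary, including the part that joins a corner point to the sum-rate face. We make no claim for gains below $1/2$.

The main step is Theorem~\ref{th:share}. Its proof repeats one entropy inequality along three cycles of SNR values until all intermediate terms cancel. The use of correlated auxiliary noise goes back to the genie-aided bounds \cite{SKC,MK,AV,Nam}, and a telescoping chain of auxiliary observations, tuned to a Gaussian reference input, is used in \cite{TJ} for noisy interference. We also rely on concavity of mutual information in the matrix SNR \cite{Lam,RPD} and on the pairwise distance bound of \cite{KT}.

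\section{Network Model}

The channel in standard form is
\begin{equation}
\begin{aligned}
y_1&=x_1+\sqrt a\,e^{\mathrm j\varphi_1}x_2+z_1,\\
y_2&=\sqrt b\,e^{\mathrm j\varphi_2}x_1+x_2+z_2,
\end{aligned}
\end{equation}
where $z_i\sim\mathcal{CN}(0,1)$, the phases are arbitrary constants, and user $i$ has average power constraint $P_i>0$. The capacity region, under vanishing average error probability, is denoted $\mathcal C$. We assume throughout that
\begin{equation}\label{eq:range}
1/2\le a<1,\qquad 1/2\le b<1 .
\end{equation}
The channel is symmetric if $a=b$ and $P_1=P_2=P$. All proofs also apply to the real channel, with every rate and gap halved.

Rates are in nats unless stated otherwise. We write $\gamma(x)\triangleq\ln(1+x)$ and
\begin{align*}
C_1&=\gamma(P_1+aP_2), & C_2&=\gamma(P_2+bP_1),\\
N&=1+\min(aP_2,bP_1), & m&=\min(a,b).
\end{align*}
For $0<c<1$ and $r\ge0$, let
\begin{equation}
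\ell_c=\ln(1/c),\qquad g_c(r)=-\ln\big(c+(1-c)e^{-r}\big).
\end{equation}
A Gaussian private signal of power $Q$ has rate $r=\gamma(Q)$ and costs $\gamma(cQ)$ at a receiver that hears it with gain $c$. The function $g_c$ is the net gain:
\begin{align}
g_c(\gamma(Q))&=\gamma(Q)-\gamma(cQ),\label{eq:g}\\
\ell_c-g_c(r)&=\gamma\big(e^{-r}(1-c)/c\big).\label{eq:gtail}
\end{align}

\section{Optimality of Asymmetric Splitting}

\subsection{Achievable Region}

Our inner and outer bounds have the same shape. Let $\mathcal P(e_1,p_1,e_2,p_2)$ be the set of $(R_1,R_2)\in\mathbb R^2$ with
\begin{align}
R_1+R_2&\le C_1+e_2,\label{eq:P1}\\
R_1+R_2&\le C_2+e_1,\label{eq:P2}\\
R_1&\le\gamma(bP_1)+e_1-p_2,\label{eq:P3}\\
R_2&\le\gamma(aP_2)+e_2-p_1.\label{eq:P4}
\end{align}
Here $p_i$ plays the role of a private rate and $e_i$ of its net gain.

The scheme has two slots, and both users send Gaussian signals at full power in each. In a fraction $1-f$ of the time, user 1 has private power $Q_1$ and user 2 sends only a common signal. In the remaining fraction $f$, user 2 has private power $Q_2$ and user 1 sends only a common signal. Codewords span both slots. Define
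\begin{equation}\label{eq:scheme}
\begin{aligned}
p_1&=(1-f)\gamma(Q_1), & e_1&=(1-f)\,g_b(\gamma(Q_1)),\\
p_2&=f\gamma(Q_2), & e_2&=f\,g_a(\gamma(Q_2)).
\end{aligned}
\end{equation}
Let $\mathcal R$ be the union of the resulting sets $\mathcal P$ over $0\le f\le1$ and $0\le Q_i\le P_i$.

\begin{proposition}\label{pr:in}
Every nonnegative pair in $\mathcal R$ is achievable by this HK scheme.
\end{proposition}

\begin{IEEEproof}
Let $w_i$ be the common signal of user $i$ and $T$ the slot. For $\{i,j\}=\{1,2\}$ put
\begin{align*}
A_i&=I(x_i;y_i|w_i,w_j,T), & B_i&=I(x_i;y_i|w_j,T),\\
F_i&=I(x_i,w_j;y_i|w_i,T), & G_i&=I(x_i,w_j;y_i|T).
\end{align*}
By \cite{CMGE}, a nonnegative pair is achievable if, for both choices of $(i,j)$,
\begin{align*}
R_i&\le B_i, & R_1+R_2&\le G_i+A_j,\\
R_1+R_2&\le F_1+F_2, & 2R_i+R_j&\le G_i+A_i+F_j .
\end{align*}
Since $f\gamma(aQ_2)=p_2-e_2$, we have
\begin{align*}
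A_1&=p_1, & B_1&\ge\gamma(P_1)-p_2+e_2,\\
G_1&=C_1-p_2+e_2, & F_1&\ge\gamma(aP_2)-p_2+e_2,
\end{align*}
and likewise for user 2. The bound $G_1+A_2$ is (\ref{eq:P1}). The bound $F_1+F_2$ follows by adding (\ref{eq:P3}) and (\ref{eq:P4}). The bound on $2R_1+R_2$ follows by adding (\ref{eq:P1}) and (\ref{eq:P3}). Finally, (\ref{eq:P3}) gives $R_1\le B_1$, because $e_1\le\gamma(P_1)-\gamma(bP_1)$ and $e_2\ge0$. The other three bounds follow by exchanging the users.
\end{IEEEproof}

Both slots matter: for $f=0$, the HK constraint (\ref{eq:P1}) limits the sum rate to $C_1$. The sum-rate expression of \cite{MMJ} averages the constraints of the two receivers, which is what two mirrored slots realize.

\subsection{Outer Bound}

We now attach the same four quantities to arbitrary codes. Let $X_1,X_2\in\mathbb C^n$ be independent inputs with finite support, and let $Y_1,Y_2$ be the outputs. Below, each $Z$ is a $\mathcal{CN}(0,I_n)$ vector independent of the inputs. Put
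\begin{equation*}
I_i(s)=\tfrac1nI(X_i;\sqrt s\,X_i+Z),\qquad J_i=\tfrac1nI(X_i;Y_i).
\end{equation*}
For a parameter $0\le\sigma<m$, define
\begin{equation}\label{eq:code}
\begin{aligned}
e_1&=J_1-I_1(b), & p_1&=J_1-I_1(\sigma),\\
e_2&=J_2-I_2(a), & p_2&=J_2-I_2(\sigma).
\end{aligned}
\end{equation}
Thus $I_i(\sigma)$, the information visible at a low SNR, takes the place of the common rate.

\begin{theorem}\label{th:share}
Assume (\ref{eq:range}), and let
\begin{equation*}
f=1-\frac{e_1}{\ell_b},\qquad \tilde a=\frac{a-\sigma}{1-\sigma}.
\end{equation*}
For every $n$, all inputs as above and every $r>0$,
\begin{equation}\label{eq:share}
e_2\le f\,g_{\tilde a}(r)+(p_2-fr)\,g_{\tilde a}'(r).
\end{equation}
The same holds with the users exchanged. Moreover,
\begin{equation}\label{eq:sum1}
e_1/\ell_b+e_2/\ell_a\le1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

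When $f,p_2>0$, the choice $r=p_2/f$ gives $e_2\le f\,g_{\tilde a}(p_2/f)$. Comparing with (\ref{eq:scheme}), a net gain $e_1$ uses up a fraction $e_1/\ell_b$ of the signal space. User 2 can then do no better than a Gaussian private signal confined to the rest, apart from the change from $a$ to $\tilde a$.

\begin{proposition}\label{pr:out}
Assume (\ref{eq:range}) and $mN>4$, and let $\sigma=4/N$. Every pair in $\mathcal C$ lies in $\mathcal P(e_1,p_1,e_2,p_2)$ for some numbers $0\le e_i\le p_i$ that satisfy all the inequalities of Theorem~\ref{th:share}.
\end{proposition}

\begin{IEEEproof}
Take codes whose rates tend to $(R_1,R_2)$ and whose error probability tends to zero. By Fano's inequality, $J_i\to R_i$. Also, $I_i$ is nondecreasing and $0\le I_i(s)\le H(X_i)/n\le R_i+o(1)$. Along a subsequence, the quantities (\ref{eq:code}) therefore converge to limits with $0\le e_i\le p_i$. The inequalities of Theorem~\ref{th:share} pass to the limit.

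By the chain rule,
\begin{equation*}
J_1+J_2-e_2=J_1+I_2(a)=\tfrac1nh(Y_1)-\ln(\pi e).
\end{equation*}
The right side is at most $C_1$, which gives (\ref{eq:P1}). Lemma~\ref{le:pair} in Appendix B, applied with $X=X_1$ and $S=1+aP_2\ge N$, shows that it is also at most
\begin{equation*}
\gamma(aP_2)+I_1(\sigma)=\gamma(aP_2)+J_1-p_1 .
\end{equation*}
This gives (\ref{eq:P4}). Receiver 2 gives (\ref{eq:P2}) and (\ref{eq:P3}).
\end{IEEEproof}

\subsection{Gap to Capacity}

The following is our main result.

\begin{theorem}\label{th:main}
Let $a,b\in[1/2,1)$ and $mN>4$, and put
\begin{equation}\label{eq:delta}
\delta=\gamma\bigg(\frac{4(1-m)}{mN-4}\bigg).
\end{equation}
Then, for all phases,
\begin{equation}
\mathcal R\cap\mathbb R_+^2\ \subseteq\ \mathcal C\ \subseteq\ \mathcal R+(\delta,\delta).
\end{equation}
In particular, if $P_{\min}=\min(P_1,P_2)>14$, then $mN>4$ and $\delta\le8/(P_{\min}-14)$.
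\end{theorem}

\begin{IEEEproof}
The first inclusion is Proposition~\ref{pr:in}. For the second, fix $(R_1,R_2)\in\mathcal C$ and take $e_i,p_i$ from Proposition~\ref{pr:out}.

We first show that one of the users can afford a strong private signal. Let $r_0=\ln(N/3)>0$. Since $1+P_1+aP_2\le(1+aP_2)+2(1+bP_1)$,
\begin{equation}\label{eq:r0}
\gamma(aP_2)+\gamma(bP_1)-C_1\ge r_0 .
\end{equation}
The largest private rates permitted by (\ref{eq:P3}) and (\ref{eq:P4}) are
\begin{align*}
\bar p_1&=\gamma(aP_2)+e_2-R_2\ge p_1,\\
\bar p_2&=\gamma(bP_1)+e_1-R_1\ge p_2 .
\end{align*}
By (\ref{eq:P1}), (\ref{eq:r0}) and $e_1\ge0$, we have $\bar p_1+\bar p_2\ge r_0$. Hence, by (\ref{eq:sum1}), either $\bar p_1\ge r_0e_1/\ell_b$ or $\bar p_2\ge r_0e_2/\ell_a$. The hypotheses treat the users alike, so assume the former.

Choose the scheme with
\begin{equation*}
f=1-e_1/\ell_b\in[0,1],\qquad\gamma(Q_1)=r_0,\qquad\gamma(Q_2)=r,
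\end{equation*}
where $r=\min(p_2/f,r_0)$, and $r=r_0$ if $f=0$. Then $Q_i\le N-1\le P_i$. Write $e_i',p_i'$ for the values (\ref{eq:scheme}) of this scheme. By construction, $p_1'\le\bar p_1$ and $p_2'\le\bar p_2$.

Next we show that $e_i-e_i'\le\delta$. For user 1, (\ref{eq:gtail}) gives
\begin{equation*}
e_1-e_1'=(1-f)\big(\ell_b-g_b(r_0)\big)\le\gamma\Big(\frac{3(1-b)}{bN}\Big)\le\delta .
\end{equation*}
For user 2 there are three cases:
\begin{itemize}
\item If $r=r_0$, then $e_2\le f\ell_a$ by (\ref{eq:sum1}), and the same computation applies.
\item If $r=0$, then $e_2\le p_2=0=e_2'$.
\item If $0<r<r_0$, then $p_2=fr$, so (\ref{eq:share}) gives $e_2\le fg_{\tilde a}(r)$. By (\ref{eq:g}),
\begin{align*}
e_2-e_2'&\le\ln\frac{1+aQ_2}{1+\tilde aQ_2}\le\ln\frac a{\tilde a}\\
&=\gamma\Big(\frac{4(1-a)}{aN-4}\Big)\le\delta .
\end{align*}
\end{itemize}
It follows that $(R_1-\delta,R_2-\delta)\in\mathcal P(e_1',p_1',e_2',p_2')$. The last claim follows from $m\ge1/2$ and $mN-4\ge(P_{\min}-14)/4$.
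\end{IEEEproof}

\subsection{High SNR Results}

We now specialize to the symmetric channel and write $C=\gamma(P+aP)$, $\ell=\ell_a$ and $g=g_a$.

\begin{corollary}\label{co:sum}
For $1/2\le a<1$ and $a(1+aP)>4$, the sum capacity satisfies
\begin{equation*}
0\le C+\frac\ell2-C_{sum}\le\frac12\gamma\Big(\frac{3(1-a)}{a(1+aP)}\Big).
\end{equation*}
Hence $C_{sum}-\ln P\to\ln((1+a)/\sqrt a)$ as $P\to\infty$, which is the asymmetric offset of \cite{MMJ}.
\end{corollary}

\begin{IEEEproof}
Averaging (\ref{eq:P1}) and (\ref{eq:P2}) and using (\ref{eq:sum1}) gives $C_{sum}\le C+\ell/2$. Conversely, take $f=1/2$ and $\gamma(Q_1)=\gamma(Q_2)=r_0$. By (\ref{eq:r0}), the pair $R_1=R_2=C/2+g(r_0)/4$ lies in $\mathcal R$. Now apply (\ref{eq:gtail}).
\end{IEEEproof}

The rest of the boundary is seen by letting user 1 back off by a fixed amount $x$ from its single-user capacity.

\begin{corollary}\label{co:corner}
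For $1/2\le a<1$ and fixed $x>0$, as $P\to\infty$,
\begin{equation*}
\max\{R_2:(\gamma(P)-x,R_2)\in\mathcal C\}\to\gamma(a)+x+\Gamma(x),
\end{equation*}
where
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\max_{r\ge0}\ g(r)\min\Big\{\frac x{\ell+r},\ \frac\ell{\ell+g(r)}\Big\}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Consider maximizing $\min\{(1-f)\ell,fg(r)\}$ over $f\in[0,1]$ and $r\ge0$, subject to $f(\ell+r)\le x$. For fixed $r$, an optimal $f$ is the minimum appearing in (\ref{eq:Gamma}). The optimal value is therefore $\Gamma(x)$. This function is continuous, since $g(r)\le\ell+r$.

Let $R_1=\gamma(P)-x$ and $(R_1,R_2)\in\mathcal C$. Theorem~\ref{th:main} places $(R_1-\delta,R_2-\delta)$ in the set $\mathcal P$ of some scheme. Put $r=\gamma(Q_2)$. Since $e_1\le(1-f)\ell$ and $\gamma(P)-\gamma(aP)\to\ell$, (\ref{eq:P3}) gives $f(\ell+r)\le x+o(1)$. Then (\ref{eq:P1}) and (\ref{eq:P2}) give $R_1+R_2\le C+\Gamma(x)+o(1)$.

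Conversely, fix $f,r$ with $f(\ell+r)<x$, and take $\gamma(Q_2)=r$ and $Q_1=\sqrt P$. Then $e_1\to(1-f)\ell$, so (\ref{eq:P3}) holds for large $P$, while the right side of (\ref{eq:P4}) tends to infinity. The sum rate $C+\min\{(1-f)\ell,fg(r)\}-o(1)$ is thus achievable at this $R_1$. Finally, $C-\gamma(P)\to\gamma(a)$.
\end{IEEEproof}

Let $r^*$ maximize $g(r)/(\ell+r)$, and let $t^*$ be the maximum. From (\ref{eq:Gamma}) we can read off the limiting boundary:
\begin{itemize}
\item It leaves the corner along a straight segment, since $\Gamma(x)=t^*x$ for $x\le\ell(\ell+r^*)/(\ell+g(r^*))$. Each nat given up there by user 1 buys $1+t^*$ nats for user 2.
\item For all $x$ we have $\Gamma(x)<\ell/2$, and $\Gamma(x)\to\ell/2$ as $x\to\infty$. The sum capacity offset is thus approached, but not attained at any bounded distance from the corner.
\item By symmetry and convexity of $\mathcal C$, the boundary between the point with backoff $x$ and its mirror image has sum rate within $\ell/2-\Gamma(x)+o(1)$ of $C_{sum}$.
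\end{itemize}

\section{Numerical Results}

Table~\ref{tab} evaluates (\ref{eq:delta}) for the symmetric channel. The corresponding guarantee of \cite{ETW} is one bit in every entry.

\begin{table}[h]
\centering
\caption{Gap $\delta$ in bits per user, rounded up}\label{tab}
\begin{tabular}{c|ccc}
 & $P=20$ dB & $P=30$ dB & $P=40$ dB\\\hline
$a=0.5$ & $0.13$ & $0.012$ & $0.0012$\\
$a=0.7$ & $0.038$ & $0.0036$ & $0.00036$\\
$a=0.9$ & $0.0074$ & $0.00072$ & $0.000072$
\end{tabular}
\end{table}

At $a=1/2$, the sum capacity offset is $1.085$ bits. Orthogonal signaling gives $1$ bit, and the best symmetric split of \cite{MMJ} gives $0.755$ bit. At the same gain, $t^*\approx0.227$.

The real channel of \cite{Wyd} has $a=b=1/2$, $P_1=512000$ and $P_2=6400$. There, non-Gaussian inputs improve the sum rate by a small positive amount. Theorem~\ref{th:main} shows that no coding scheme can improve on the Gaussian HK region of that channel by more than $6.3\times10^{-4}$ nat per user.

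\section{Conclusions}

For cross power gains in $[1/2,1)$ we reached the following results: (a) when $mN>4$, two-slot asymmetric splitting achieves the whole capacity region to within $O(1/\min(P_1,P_2))$, for all phases; (b) on the symmetric channel, the asymmetric offset of \cite{MMJ} is the offset of the sum capacity; (c) the high SNR boundary of the symmetric channel near its corner points is given by (\ref{eq:Gamma}). We do not determine the exact region at finite SNR. Our proof of Theorem~\ref{th:share} needs $1-a\le\min(a,b)$, so it does not decide whether the transition at $a\approx0.087$ found in \cite{MMJ} is also a transition of the capacity.

\appendices

\section{Proof of Theorem 1}

\subsection{Dependence Created by an Observation}

An \emph{observation} is a finite list $V=(k_lX_1+k_l'X_2+Z_l)_l$ with real coefficients and independent noises. It has \emph{type} $(\lambda,\mu,c)$, where $0\le c\le\lambda\mu$, if
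\begin{equation*}
\textstyle\sum_lk_l^2=\lambda,\qquad\sum_lk_l'^2=\mu,\qquad\sum_lk_lk_l'=\sqrt c .
\end{equation*}
We use the following known fact \cite{Lam,RPD}. For a real random vector $X$ with finite support and independent white Gaussian noise $W$, the information $I(X;BX+W)$ depends on the matrix $B$ only through $B^{\mathsf T}B$, and is concave in $B^{\mathsf T}B$.

Applying this to the real and imaginary parts of $(X_1,X_2)$, we see that $\frac1nI(X_1,X_2;V)$ depends only on the type and is concave in $\sqrt c$. Call it $\mathcal I(\lambda,\mu,c)$, and define
\begin{equation}\label{eq:D}
D(\lambda,\mu,c)=I_1(\lambda)+I_2(\mu)-\mathcal I(\lambda,\mu,c).
\end{equation}

\begin{lemma}\label{le:mono}
$D$ is nonnegative, nonincreasing in $\lambda$ and in $\mu$, and nondecreasing in $c$.
\end{lemma}

\begin{IEEEproof}
We have $nI_1(\lambda)=I(X_1;V|X_2)$ and $nI_2(\mu)=I(X_2;V|X_1)$. By independence of the inputs,
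\begin{equation*}
nD=I(X_1;V|X_2)-I(X_1;V)=I(X_1;X_2|V)\ge0 .
\end{equation*}
Increasing $\lambda$ amounts to appending an independent noisy copy $U$ of $X_1$, and
\begin{equation*}
I(X_1;X_2|V)=I(X_1,U;X_2|V)\ge I(X_1;X_2|V,U).
\end{equation*}
The same applies to $\mu$. Finally, $D$ is convex in $\sqrt c$ and nonnegative. It vanishes at $c=0$, where the inputs can be observed separately. Hence it is nondecreasing in $c$.
\end{IEEEproof}

The output $Y_1$ has type $(1,a,a)$ for the pair $(X_1,e^{\mathrm j\varphi_1}X_2)$. The output $e^{-\mathrm j\varphi_2}Y_2$ has type $(b,1,b)$ for the pair $(X_1,e^{-\mathrm j\varphi_2}X_2)$. Let $D_1$ and $D_2$ be the corresponding values of $D$. Then
\begin{equation}\label{eq:J}
J_1=I_1(1)-D_1,\qquad J_2=I_2(1)-D_2 .
\end{equation}
Our task is to bound a combination of $D_1$ and $D_2$ from below.

\subsection{One Step}

Fix $r>0$. Let $Q=e^r-1$ and $v_\sigma=Q/(1-\sigma)$. We parametrize the SNR of user 2 by
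\begin{equation*}
s(v)=\sigma+\frac1v-\frac1{v_\sigma},\qquad0<v\le v_\sigma,
\end{equation*}
and write $K(v)=I_2(s(v))$. For $\sigma=0$, $v$ is the estimation error of a Gaussian input of power $Q$ at SNR $s(v)$. The function $s$ is decreasing. It takes the values $1$, $a$ and $\sigma$ at
\begin{equation}\label{eq:v}
v_1=\frac{v_\sigma}{1+Q}\ <\ v_a=\frac{v_\sigma}{1+\tilde aQ}\ <\ v_\sigma .
\end{equation}

\begin{lemma}\label{le:step}
Let $\lambda>0$ and $0<\alpha<\beta\le v_\sigma$. Let $v',v''\in(\alpha,\beta)$ satisfy $v'+v''=\alpha+\beta$. Put $\lambda'=\lambda\alpha\beta/(v'v'')$ and
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta={}&I_1(\lambda)-I_1(\lambda')-\ln(\lambda/\lambda')\\
&+K(\alpha)+K(\beta)-K(v')-K(v'').
\end{aligned}
\end{equation}
Then
\begin{multline*}
D\big(\lambda,s(\alpha),\lambda[s(\alpha)-s(v'')]\big)\\
\ge\Delta+D\big(\lambda',s(v'),\lambda'[s(v')-s(\beta)]\big).
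\end{multline*}
\end{lemma}

\begin{IEEEproof}
Define positive numbers $u_1,u_2,\rho$ by
\begin{equation*}
u_1^2=\frac1{v'}-\frac1\beta,\qquad u_2^2=\frac1{v''}-\frac1\beta,\qquad\rho=\beta u_1u_2 .
\end{equation*}
Using $v'+v''=\alpha+\beta$, we find
\begin{equation*}
\theta\triangleq1-\rho^2=1-\frac{(\beta-v')(\beta-v'')}{v'v''}=\frac{\alpha\beta}{v'v''}=\frac{\lambda'}\lambda ,
\end{equation*}
so $0<\rho<1$. Let $Z',Z''$ be jointly circular Gaussian noises with cross-covariance $-\rho I_n$, and let $Z_0$ be independent of them. Set
\begin{align*}
U&=\sqrt{s(\beta)}\,X_2+Z_0,\\
T'&=\sqrt{\lambda'}\,X_1+u_1X_2+Z',\\
T''&=u_2X_2+Z'' .
\end{align*}
The triple $(U,T',T'')$ is equivalent to
\begin{equation*}
\big(U,\ (T'+\rho T'')/\sqrt\theta,\ T''\big),
\end{equation*}
whose noises are independent and of unit variance. In the middle entry, the squared coefficient of $X_1$ is $\lambda$. That of $X_2$ is
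\begin{equation*}
\frac{(u_1+\rho u_2)^2}\theta=\frac{u_1^2\beta^2}{\theta\,v''^2}=\frac{\beta-v'}{\alpha v''}=s(\alpha)-s(v'').
\end{equation*}
Since $s(\beta)+u_2^2=s(v'')$, this observation has type
\begin{equation*}
\tau_0=\big(\lambda,s(\alpha),\lambda[s(\alpha)-s(v'')]\big).
\end{equation*}
The pair $(U,T')$ has type
\begin{equation*}
\tau_1=\big(\lambda',s(v'),\lambda'[s(v')-s(\beta)]\big),
\end{equation*}
and $(U,T'')$ observes $X_2$ alone, at SNR $s(v'')$. Now
\begin{equation*}
h(U,T',T'')\le h(U,T')+h(U,T'')-h(U).
\end{equation*}
Subtracting $h(Z_0,Z',Z'')=3n\ln(\pi e)+n\ln\theta$ and dividing by $n$ gives
\begin{equation*}
\mathcal I(\tau_0)\le\mathcal I(\tau_1)+K(v'')-K(\beta)+\ln(\lambda/\lambda').
\end{equation*}
By (\ref{eq:D}), this is the claim.
\end{IEEEproof}

Note that $\lambda'$ and $\Delta$ are unchanged when $v'$ and $v''$ are exchanged. We will use both orders.

\subsection{Three Cycles}

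We define a deterministic sequence of states $(\lambda,\alpha,\beta)$ with
\begin{equation*}
b<\lambda\le1,\qquad v_1\le\alpha<v_a<\beta\le v_\sigma ,
\end{equation*}
starting from $(1,v_1,v_\sigma)$. In one \emph{step}, $\alpha$ increases continuously while $\alpha+\beta$ and $\lambda\alpha\beta$ are held fixed. Thus $\beta$ decreases, $\alpha\beta$ increases and $\lambda$ decreases. The step ends at the first point $(\lambda',\alpha',\beta')$ at which
\begin{equation*}
\lambda'=b,\qquad\alpha'=v_a\qquad\text{or}\qquad\beta'=v_a .
\end{equation*}
Each coordinate that has reached its limit is then \emph{reset} to its starting value $1$, $v_1$ or $v_\sigma$. The other coordinates keep their values. Let $\Delta$ be the quantity (\ref{eq:Delta}) for this step, with $\{v',v''\}=\{\alpha',\beta'\}$.

Define
\begin{equation*}
D^*(\lambda,\alpha)=D\big(\lambda,s(\alpha),\lambda[s(\alpha)-a]\big).
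\end{equation*}
Apply Lemma~\ref{le:step} with $v''=\alpha'$. Since $s(\alpha')\ge a$, Lemma~\ref{le:mono} shows that every step satisfies
\begin{equation}\label{eq:last}
D^*(\lambda,\alpha)\ge\Delta .
\end{equation}
If the step ends with $\beta'=v_a$, we may take $v''=\beta'$ and $v'=\alpha'$ instead. Then $s(v'')=a$ and $s(\beta)\le a$, so the two lemmas give
\begin{equation}\label{eq:cont}
D^*(\lambda,\alpha)\ge\Delta+D^*(\lambda',\alpha').
\end{equation}

Cut the sequence of steps into \emph{runs}, starting a new run after each reset of $\lambda$ or $\alpha$. In a run, every step but the last ends by resetting $\beta$ alone. Use (\ref{eq:cont}) for these steps and (\ref{eq:last}) for the last. The sum of $\Delta$ over a run, or over any initial part of it, is then at most $D^*$ at the start of the run.

Each run starts with $\lambda=1$ or with $\alpha=v_1$. In the first case, $s(\alpha)-a\le1-a\le a$, so by Lemma~\ref{le:mono}
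\begin{equation*}
D^*(1,\alpha)\le D(1,s(\alpha),a)\le D(1,a,a).
\end{equation*}
In the second case, $\lambda(1-a)\le b$, so
\begin{equation*}
D^*(\lambda,v_1)\le D(\lambda,1,b)\le D(b,1,b).
\end{equation*}
Rotating $X_2$ by a phase does not change $I_2$, so it does not change any $\Delta$. For each run we may therefore use the rotation that belongs to the relevant receiver. A run starting with $\lambda=1$ then contributes at most $D_1$, and a run starting with $\alpha=v_1$ contributes at most $D_2$.

Let $n_\lambda,n_\alpha,n_\beta$ count the resets in the first $k$ steps. Every run after the first follows a reset of $\lambda$ or $\alpha$, and $D_1,D_2\ge0$. Summing over these $k$ steps, we get
\begin{equation}\label{eq:upper}
\textstyle\sum\Delta\le n_\lambda D_1+(n_\alpha+1)D_2 .
\end{equation}

\subsection{Telescoping}

Below, $O(1)$ denotes a term that stays bounded as $k\to\infty$, with the inputs fixed. Each coordinate traverses its whole interval once per reset, plus at most one incomplete pass. The functions $I_1$ and $K$ are bounded on these intervals. Hence (\ref{eq:Delta}) sums to
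\begin{equation}\label{eq:tele}
\begin{aligned}
\textstyle\sum\Delta={}&n_\lambda[I_1(1)-I_1(b)-\ell_b]+n_\alpha[I_2(1)-I_2(a)]\\
&-n_\beta[I_2(a)-I_2(\sigma)]+O(1).
\end{aligned}
\end{equation}
In the same way, conservation of $\alpha+\beta$ and of $\ln(\lambda\alpha\beta)$ within each step gives
\begin{align*}
n_\beta(v_\sigma-v_a)&=n_\alpha(v_a-v_1)+O(1),\\
n_\lambda\ell_b&=n_\alpha\ln\frac{v_a}{v_1}-n_\beta\ln\frac{v_\sigma}{v_a}+O(1).
\end{align*}
By (\ref{eq:v}), $\ln(v_\sigma/v_1)=r$ and $\ln(v_a/v_1)=g_{\tilde a}(r)$. Thus $n_\beta=\nu n_\alpha+O(1)$ and $n_\lambda=\kappa n_\alpha+O(1)$, where
\begin{equation*}
\nu=\frac{1-\tilde a}{\tilde a(1+Q)},\qquad\kappa\ell_b=(1+\nu)g_{\tilde a}(r)-\nu r .
\end{equation*}
Every step ends with a reset, so $n_\lambda+n_\alpha+n_\beta\ge k$, and therefore $n_\alpha\to\infty$.

Combine (\ref{eq:upper}) with (\ref{eq:tele}), divide by $n_\alpha$ and let $k\to\infty$. By (\ref{eq:J}) and (\ref{eq:code}), the result is
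\begin{equation*}
\kappa(e_1-\ell_b)+e_2-\nu(p_2-e_2)\le0 .
\end{equation*}
Since $\ell_b-e_1=f\ell_b$, this rearranges to
\begin{equation*}
e_2\le f\,g_{\tilde a}(r)+\frac\nu{1+\nu}\,(p_2-fr).
\end{equation*}
Finally, $\nu/(1+\nu)=(1-\tilde a)/(1+\tilde aQ)=g'_{\tilde a}(r)$, which proves (\ref{eq:share}). Assumption (\ref{eq:range}) is symmetric, so the users may be exchanged. For (\ref{eq:sum1}), take $\sigma=0$ and let $r\to\infty$. Then $g_a(r)\to\ell_a$ and $rg_a'(r)\to0$, so $e_2\le f\ell_a$. \hfill$\blacksquare$

\section{An Entropy Bound for Power-Limited Interference}

\begin{lemma}\label{le:pair}
Let $X\in\mathbb C^n$ have finite support. Let $V$ be independent of $X$, with finite differential entropy and $\E\|V\|^2\le nS$. Then
\begin{equation*}
h(X+V)\le n\ln(\pi eS)+I\big(X;\sqrt{4/S}\,X+Z\big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We may assume $\E V=0$. Let $X'$ be an independent copy of $X$, let $\E'$ average over $X'$, and put
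\begin{equation*}
L=-\E\ln\E'e^{-\|X-X'\|^2/S}.
\end{equation*}
The function $q(y)=(\pi S)^{-n}\E'e^{-\|y-X'\|^2/S}$ is a density, so $h(X+V)\le-\E\ln q(X+V)$. We have
\begin{multline*}
-\ln q(x+v)=n\ln(\pi S)+\|v\|^2/S\\
-\ln\E'e^{-(\|x-X'\|^2+2\,\mathrm{Re}\langle v,x-X'\rangle)/S}.
\end{multline*}
The last term, with its sign, is concave in $v$. Jensen's inequality gives $h(X+V)\le n\ln(\pi eS)+L$.

It remains to show that $L\le I(X;Y)$ for $Y=\sqrt{4/S}\,X+Z$. This is the Bhattacharyya bound of \cite{KT}, whose proof we recall. Let $w(y|x)$ be the channel density, $w(y)$ the output density, and $\psi(y)=\E\sqrt{w(y|X)}$. Then
\begin{equation*}
I(X;Y)=-\E\ln\frac{\psi(Y)}{\sqrt{w(Y|X)}}-\E\ln\frac{w(Y)}{\psi(Y)\sqrt{w(Y|X)}} .
\end{equation*}
The second ratio has mean one, so by Jensen's inequality its term is nonnegative. Given $X=x$, the first ratio has mean
\begin{equation*}
\E'\!\int\!\sqrt{w(y|x)\,w(y|X')}\,dy=\E'e^{-\|x-X'\|^2/S}.
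\end{equation*}
By Jensen's inequality again, its term is at least $L$.
\end{IEEEproof}

\end{document}
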